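# A SHORT PROOF OF UNIQUENESS FOR GAUSSIAN AND RATIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-output function of a one-hidden-layer network with Gaussian activation, or with an even or odd non-polynomial rational activation, determines its non-redundant hidden units up to order and sign. Both cases of this theorem of Kainen, Kůrková, Kreinovich and Sirisengtaksin follow from one substitution, valid in every input dimension: restrict the network to the line spanned by a longest weight vector.

## 1 Introduction

How much of a feedforward network can be recovered from the function it computes? For one hidden layer and the hyperbolic tangent, Sussmann (1992) showed that, once redundant units are removed, only the order and the signs of the units are lost. Kainen et al. (1994) obtained the same conclusion for the Gaussian and for even or odd non-polynomial rational functions with finite limits at infinity. They first pass to single-input networks by a theorem of Kůrková and Kainen (1994). They then isolate a unit of smallest weight, using decay on the real axis in the Gaussian case and a pole farthest from that axis in the rational case.

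Related methods have been used elsewhere. Albertini, Sontag and Maillot (1993) derived uniqueness from an independence property in one variable, which they verified using a singularity on the edge of a strip of analyticity. Fefferman (1994) and Vlačić and Bölcskei (2021) used complex singularities to identify deeper networks. Teicher (1963) identified finite Gaussian mixtures by finding a dominant term, and Zhang (2024) proved independence of neurons by comparing their growth along real or complex curves. The usual elementary way to reach one variable, followed by Zhang, is a separate lemma providing a generic direction in which all the weight vectors remain distinct.

This note proves the theorem of Kainen et al. without a reduction theorem or a generic direction. The point is that only one unit has to remain distinguishable, and a unit with a longest weight vector remains so on its own line. The other units may merge, reverse direction or become constant there without harm. The resulting identity is refuted by one pole for a rational function and by one limit for the Gaussian. No induction on units, partial fraction expansion or preliminary removal of the output bias is needed.

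The use of an extremal pole and of a dominant term comes from the work above. In particular, Kainen et al. break ties by bias and by real part as is done here, and the use of a nearest singularity goes back to Albertini et al. Separating a longest vector from the others by the Cauchy–Schwarz inequality is also a familiar device. The contribution is to combine these ideas so that a single choice removes the dimension and selects the decisive unit for both kinds of activation.

Section 2 fixes the terminology, section 3 states the results, and section 4 proves them.

## 2 Parameterizations and sign-uniqueness

An *activation function* is a function $s:\mathbf R\to\mathbf R$. The *Gaussian* is $s(y)=\exp(-y^2)$. A *rational* activation function is a quotient of real polynomials. Since it is defined on all of $\mathbf R$, it has no real pole.

A *parameterization* of a network with $n$ inputs consists of an output bias $t\in\mathbf R$ and a finite list of *hidden units* $(\beta_k,\mathbf w_k,b_k)\in\mathbf R\times\mathbf R^n\times\mathbf R$. Its *input-output (I/O) function* is

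$$f(\mathbf x)=\sum_{k=1}^K\beta_k\,s(\mathbf w_k\cdot\mathbf x+b_k)+t .$$

Call the parameterization *reduced* if every $\beta_k$ and every $\mathbf w_k$ is non-zero and the pairs $(\mathbf w_k,b_k)$ are distinct. Call it *sign-reduced* if, in addition, the first non-zero coordinate of each $\mathbf w_k$ is positive. Two units with different biases are allowed to share a weight vector. Uniqueness in this class therefore includes uniqueness under the narrower convention that the $\mathbf w_k$ themselves are distinct.

Suppose $s(-y)=\varepsilon s(y)$ for all $y$, where $\varepsilon=\pm1$. A *sign flip* replaces a unit $(\beta,\mathbf w,b)$ by $(\varepsilon\beta,-\mathbf w,-b)$ and leaves $f$ unchanged. Any parameterization can then be made sign-reduced: absorb constant units into $t$, flip signs where necessary, merge units with the same pair $(\mathbf w,b)$, and discard those with $\beta=0$.

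An even or odd $s$ has the *sign-uniqueness property* if, for every $n$, two sign-reduced parameterizations with the same I/O function differ only by a permutation of the hidden units.

## 3 Main results

The Gaussian and rational cases can be stated together.

**Theorem 1.** *Let $s$ be the Gaussian or a non-polynomial rational activation function, and let $n\ge1$. Two sign-reduced parameterizations with the same I/O function on $\mathbf R^n$ have the same output bias and, up to order, the same hidden units. In particular, sign-uniqueness holds for the Gaussian and for every even or odd non-polynomial rational activation function.*

This contains Theorems 2 and 3 of Kainen et al. (1994). Their hypothesis of finite limits at infinity is not needed, so unbounded activations such as $y^3/(1+y^2)$ are covered too. Parity serves only to bring an arbitrary network into sign-reduced form.

The proof for rational functions applies unchanged to any activation with a meromorphic extension to $\mathbf C$ that has no real pole and has a finite, non-empty set of poles nearest to the real axis. For the hyperbolic tangent these poles are $\pm i\pi/2$, so Sussmann's theorem follows as well.

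Kainen et al. also showed, using finite differences, that polynomials must be excluded. For completeness, this is proved below by a standard dimension count.

**Theorem 2.** *For every polynomial activation function, there are two sign-reduced parameterizations which have the same I/O function and do not differ by a permutation.*

## 4 Proofs

The only outside facts used for Theorem 1 are the Cauchy–Schwarz inequality, the fundamental theorem of algebra, and the identity theorem in the following form: a meromorphic function on $\mathbf C$ that vanishes on $\mathbf R$ vanishes identically.

**Proof of Theorem 1.**

Subtract one expression for the I/O function from the other and collect the terms with the same pair $(\mathbf w,b)$. If all units cancel, then the two lists of units agree up to order, the output biases agree, and we are done. Otherwise, for some $J\ge0$,

$$\sum_{j=0}^J c_j\,s(\mathbf w_j\cdot\mathbf x+b_j)+c=0\qquad(\mathbf x\in\mathbf R^n),\tag{1}$$

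where every $c_j\neq0$, the pairs $(\mathbf w_j,b_j)$ are distinct, and each $\mathbf w_j$ has a positive first non-zero coordinate.

Number the terms so that $\mathbf w_0$ has the greatest Euclidean length and $b_0$ is the least bias among the terms with weight vector $\mathbf w_0$. For real $z$, substitute $\mathbf x=(z-b_0)\,\mathbf w_0/\|\mathbf w_0\|^2$ in (1). This gives

$$c_0\,s(z)+\sum_{j=1}^J c_j\,s(a_jz+d_j)+c=0,\tag{2}$$

where $a_j=\mathbf w_j\cdot\mathbf w_0/\|\mathbf w_0\|^2$ and $d_j=b_j-a_jb_0$. By the identity theorem, (2) holds as an identity of meromorphic functions of $z\in\mathbf C$.

By Cauchy–Schwarz, $|a_j|\le\|\mathbf w_j\|/\|\mathbf w_0\|\le1$, and $|a_j|=1$ forces $\mathbf w_j=\pm\mathbf w_0$. The sign convention excludes $-\mathbf w_0$. Hence, by the choice of $b_0$, every $j\ge1$ satisfies

$$|a_j|<1,\qquad\text{or}\qquad a_j=1\ \text{ and }\ d_j>0.\tag{3}$$

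*Suppose $s$ is rational.* It has finitely many poles, none of them real, and it has at least one since it is not a polynomial. Among the poles nearest to the real axis, let $p$ be one with greatest real part. By (3), each point $a_jp+d_j$ is either strictly nearer to the real axis than $p$, or at the same height and strictly to its right. In neither case is it a pole. So $c_0s(z)$ is the only term of (2) with a pole at $p$, a contradiction.

*Suppose $s$ is the Gaussian.* Then $|s(u+iv)|=\exp(v^2-u^2)$ for real $u,v$. Put $z=(1+2i)r$ and let $r\to+\infty$. We have $|s(z)|=\exp(3r^2)\to\infty$, and by (3),

$$\left|\frac{s(a_jz+d_j)}{s(z)}\right|=\exp\!\big(-3(1-a_j^2)r^2-2a_jd_jr-d_j^2\big)\longrightarrow0 .$$

Dividing (2) by $s(z)$ and taking the limit gives $c_0=0$, a contradiction. □

**Proof of Theorem 2.**

Let $s$ have degree at most $d$. The $d+2$ polynomials $s(kx)$, $1\le k\le d+2$, lie in a space of dimension $d+1$. Hence $\sum_k\beta_k\,s(kx)=0$ identically for some real $\beta_k$, not all zero. The terms with $\beta_k\ne0$, together with $t=0$, form a sign-reduced parameterization of the zero function. Doubling every $\beta_k$ gives a second one, which is not a permutation of the first. □
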